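# An Approximate Hartman–Stampacchia Theorem in $c_0$ and Ekeland's Variational Principle with Nontransitive Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether vector optimization problems with variable ordering structures have approximate solutions and Ekeland points when the feasible set is not compact and domination is not transitive. We consider convex problems whose objective has a uniformly continuous derivative and whose cones have a uniformly continuous field of normalized supporting functionals. On a closed bounded convex subset of a superreflexive space, all such problems have Ekeland points of every accuracy only if the set is compact. On the unit ball of $C_0(K)$, they all do if and only if $K$ is scattered. The positive part rests on a new existence theorem: for every uniformly continuous map from the unit ball of $c_0$ into $\ell_1$, the variational inequality has approximate solutions of every accuracy. No monotonicity, weak continuity or compactness is assumed.

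**Keywords.** Variable ordering structures, Approximate solutions, Ekeland's variational principle, Variational inequalities, Scattered spaces.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 49J40, 46B80.

## 1 Introduction

Ekeland's variational principle [1] is a substitute for compactness. A lower semicontinuous function that is bounded below on a complete metric space attains its minimum after an arbitrarily small Lipschitz perturbation. Scalarization carries this over to problems with a fixed ordering cone; see [2]. If the cone depends on the point, as in [3, 4], domination need not be transitive. Improving steps may then run in cycles, and even the existence of approximate solutions is in doubt.

Variational principles for variable ordering structures are given in [5–8]. Those for minimal solutions reviewed in [7, Theorems 3.2, 3.4 and 3.6] start from a given approximate solution and impose inclusions between the domination sets. Soleimani and Tammer [8] drop the inclusions, but they also start from a given approximate solution. Their proofs use one Ekeland point for a whole family of scalarizations, and we do not rely on their theorems. Our starting point is the underlying problem of matching a point with the scalarization that its own cone determines.

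This is a fixed point problem, and on compact convex sets it can be treated without transitivity [9, 10]. On the other hand, every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points [11]. One would therefore expect compactness to be indispensable once transitivity is given up. We show that it is not.

Let $\Omega$ be a nonempty closed bounded convex subset of a real Banach space $X$. We work with the following assumptions.

**(A1)** $Y$ is a real Banach space, $k^0\in Y\setminus\{\mathbf 0\}$, and $C:Y\rightrightarrows Y$ assigns to each $y$ a convex cone $C(y)$ containing $k^0$.

**(A2)** $f$ is a Gâteaux differentiable map from an open neighborhood of $\Omega$ into $Y$, and $f':\Omega\to L(X,Y)$ is uniformly continuous.

**(A3)** There is a uniformly continuous map $\lambda:f(\Omega)\to Y^*$ with $\lambda(y)(k^0)=1$ and $\lambda(y)\ge 0$ on $C(y)$ for all $y\in f(\Omega)$.

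For global conclusions we add convexity.

**(A4)** For every $y\in f(\Omega)$, the function $\lambda(y)\circ f$ is convex on $\Omega$.

Assumption (A3) covers the Bishop–Phelps cones $C(y)=\{z\mid \|z\|\le\varphi(y)(z)\}$ used in [12], provided that they contain $k^0$ and $\varphi$ is uniformly continuous. Assumption (A4) holds if $f$ is affine, or convex with respect to a cone contained in all $C(y)$. We study the problem

$$\operatorname{Min}(f,\Omega,C(\cdot)).\tag{VVOP}$$

Our question concerns the existence form of Ekeland's principle, in which no approximate solution is given in advance. For which $\Omega$ does every problem satisfying (A1)–(A4) have, for every $\varepsilon>0$, a point $x_\varepsilon$ that is minimal for $f+\sqrt\varepsilon\,\|\cdot-x_\varepsilon\|k^0$? Theorem 5.4 gives the answer in two classes:

- A set $\Omega$ in a superreflexive space has this property if and only if it is compact.
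- The unit ball of $C_0(K)$ has this property if and only if the locally compact space $K$ is scattered. This includes the noncompact unit balls of $c_0$ and $c$.

The main step is Theorem 4.7. In its simplest case it says that every uniformly continuous map $F:B_{c_0}\to\ell_1$ satisfies

$$\inf_{x\in B_{c_0}}\ \sup_{z\in B_{c_0}}F(x)(x-z)=0.$$

To our knowledge, no noncompact closed bounded convex set was known on which all uniformly continuous variational inequalities are approximately solvable.

Uniformly continuous gradient fields on $c_0$ are locally compact by a theorem of Hájek [13]. General fields need be neither compact nor weakly continuous (Example 4.9), and our proof draws on three other sources. Lemma 4.4 adapts Kalton's interlacing argument [14]. The use of idempotents on block sequences follows Gowers [15], and the first part of Lemma 4.3 belongs to the classical theory of affine semigroups [16]. Playing concentration against a topological argument is close in spirit to the recent proofs that $c_0$ fails Property (H) [17, 18]. Those results concern maps between finite-dimensional spheres. Here the additional difficulty is that the mass of $F(x)$ can escape from every finite set of coordinates.

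Section 2 recalls the results that we use. Section 3 treats the gap functional, and Section 4 proves the existence theorem. The variational principles are derived in Section 5, and Section 6 contains applications.

## 2 Preliminaries

We write $B_X$ for the closed unit ball of $X$ and put $t_+=\max\{t,0\}$. Uniform continuity always refers to norms. A uniformly continuous map on a bounded convex set is bounded, as one sees by subdividing segments. A topological space is *scattered* if each of its nonempty subsets has an isolated point.

**Definition 2.1.** *Consider* (VVOP), *and let $\varepsilon>0$ and $x_\varepsilon\in\Omega$.*

1. *$x_\varepsilon$ is an $\varepsilon k^0$-minimal solution if*
$$f(x)+\varepsilon k^0\notin f(x_\varepsilon)-\big(C(f(x_\varepsilon))\setminus\{\mathbf 0\}\big)\qquad\forall x\in\Omega.$$
2. *$x_\varepsilon$ is an $\varepsilon$-Ekeland point if*
$$f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|k^0\notin f(x_\varepsilon)-\big(C(f(x_\varepsilon))\setminus\{\mathbf 0\}\big)\qquad\forall x\in\Omega.$$

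We need the following known results.

**Theorem 2.2.** [1] *Let $\varphi:\Omega\to\mathbb R$ be lower semicontinuous, let $\beta,\delta>0$, and suppose that $\varphi(\overline x)\le\inf_\Omega\varphi+\beta\delta$. Then there is $x\in\Omega$ with $\|x-\overline x\|\le\beta$ and $\varphi(x)\le\varphi(z)+\delta\|x-z\|$ for all $z\in\Omega$.*

**Theorem 2.3.** [9, Lemma 3.1] *If $A\subset\mathbb R^d$ is nonempty, compact and convex and $F:A\to\mathbb R^d$ is continuous, then some $x\in A$ satisfies $\langle F(x),x-z\rangle\le0$ for all $z\in A$.*

**Theorem 2.4.** [11] *Every noncompact closed convex subset $A$ of a Banach space has a Lipschitz map $G:A\to A$ with $\inf_{z\in A}\|z-G(z)\|>0$.*

**Theorem 2.5.** [19, Appendix A] *A superreflexive space has an equivalent uniformly smooth norm. The duality map $\mathcal J$ of such a norm is uniformly continuous on bounded sets and satisfies $\mathcal J(z)(z)=\|z\|^2$.*

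**Theorem 2.6.** [20, 21] *Let $K$ be a locally compact Hausdorff space. If $K$ is scattered, every finite Radon measure on $K$ is purely atomic, so that $C_0(K)^*=\ell_1(K)$. Otherwise $K$ carries an atomless Radon probability measure.*

The locally compact case of Theorem 2.6 follows from the compact case by one-point compactification.

**Theorem 2.7.** (Ellis–Numakura; see [22, Theorem 2.5]) *A nonempty compact Hausdorff semigroup in which all maps $a\mapsto ab$ are continuous contains an idempotent.*

## 3 Properties of the Gap Functional

This section isolates the property of $\Omega$ on which the variational principle depends. For $v\in X^*$ and $x\in\Omega$, define the gap

$$g_\Omega(v,x):=\sup_{z\in\Omega}v(x-z)\ge0.$$

It is Lipschitz in $v$ with constant $\operatorname{diam}\Omega$.

**Definition 3.1.** *The set $\Omega$ has the approximate Hartman–Stampacchia property, for short* (HS), *if $\inf_{x\in\Omega}g_\Omega(F(x),x)=0$ for every uniformly continuous $F:\Omega\to X^*$.*

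Compact convex sets have (HS): apply Theorem 2.3 to the convex hull of a sufficiently fine finite net.

**Lemma 3.2.** *Let $\Omega$ have* (HS), *let $F:\Omega\to X^*$ be uniformly continuous, and let $\delta>0$. Then there is $x\in\Omega$ such that*
$$F(x)(x-z)\le\delta\|x-z\|\qquad\forall z\in\Omega.$$

*Proof.* Choose $\beta>0$ such that $\|F(x)-F(x')\|\le\delta/2$ whenever $\|x-x'\|\le\beta$. Take $\overline x$ with $g_\Omega(F(\overline x),\overline x)\le\beta\delta/2$. Theorem 2.2, applied to the linear function $F(\overline x)$, gives $x$ with $\|x-\overline x\|\le\beta$ and $F(\overline x)(x-z)\le\frac\delta2\|x-z\|$ for all $z\in\Omega$. Replacing $F(\overline x)$ by $F(x)$ adds at most $\frac\delta2\|x-z\|$. □

Property (HS) survives affine maps and strictly feasible linear constraints.

**Lemma 3.3.** *If $\Omega$ has* (HS), *then so do the following sets:*

1. *the closure of $A(\Omega)$, where $A$ is a continuous affine map into a Banach space;*
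2. *$\Omega'=\{x\in\Omega\mid a(x)\le b\}$, where $a\in X^*$ and $a(x^0)<b$ for some $x^0\in\Omega$.*

*Proof.* 1. Given $F$ on $\operatorname{cl}A(\Omega)$, apply (HS) to $x\mapsto F(Ax)\circ A_0$, where $A_0$ is the linear part of $A$.

2. Put $\sigma=b-a(x^0)$ and $e(x)=(a(x)-b)_+$. Then
$$r(x)=x+\frac{e(x)}{e(x)+\sigma}(x^0-x)$$
is a Lipschitz map from $\Omega$ into $\Omega'$. Given $F$ on $\Omega'$ and $L>0$, put $\widetilde F(x)=F(r(x))+Le(x)a$ and $c=\sigma^{-1}\operatorname{diam}\Omega\cdot\sup\|F\|$. For $z\in\Omega'$ we have $e(x)a(x-z)\ge e(x)^2$. Hence
$$F(r(x))(r(x)-z)\le g_\Omega(\widetilde F(x),x)+c\,e(x)-Le(x)^2\le g_\Omega(\widetilde F(x),x)+\frac{c^2}{4L}.$$
The right side can be made arbitrarily small by choosing first $L$ and then $x$. □

The next lemma is the source of our negative results.

**Lemma 3.4.** *Let $T$ be a bounded linear operator from $X$ into a superreflexive space. If $\operatorname{cl}T(\Omega)$ is not compact, then $\Omega$ fails* (HS).

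*Proof.* Renorm the target as in Theorem 2.5. Theorem 2.4 gives a Lipschitz self-map $G$ of $\operatorname{cl}T(\Omega)$ with $\|z-G(z)\|\ge\delta>0$. The field $F(x)=T^*\mathcal J(Tx-G(Tx))$ is uniformly continuous. Since $G(Tx)\in\operatorname{cl}T(\Omega)$, we get $g_\Omega(F(x),x)\ge\|Tx-G(Tx)\|^2\ge\delta^2$ for all $x\in\Omega$. □

## 4 Approximate Solutions of Variational Inequalities on Boxes

In this section we prove that boxes in $c_0$ have (HS). The theorem is preceded by six lemmas.

Let $I$ be a set. For $i\in I$, let $\Omega_i$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^{d_i}$ with $0\in\Omega_i$. Let $X_I$ be the $c_0$-sum of the spaces $\mathbb R^{d_i}$, with norm $\|x\|=\sup_i|x_i|$. Its dual is the $\ell_1$-sum, with norm $\|v\|=\sum_i|v_i|$. We call

$$\Omega=\{x\in X_I\mid x_i\in\Omega_i\text{ for all }i\}$$

a *box*, and we denote the set of its finitely supported elements by $D$.

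Throughout Lemmas 4.1–4.6, we take $I=\mathbb N$ and a uniformly continuous $F:D\to X_I^*$ with $\|F\|\le1$. We write $D_{\le n}$, $D_{>n}$ and $D_{(n,n']}$ for the elements of $D$ supported in the indicated sets of indices. Fix an integer $q\ge1$ and put

$$\eta=\frac4q,\qquad \theta=\frac{2^{-q}}{\mathrm e},\qquad \omega=\sup\{\|F(x)-F(x')\| : x,x'\in D,\ \|x-x'\|\le\eta\}.$$

The mass of $F(x)$ beyond the index $n$ is

$$\tau_n(x):=\sum_{i>n}|F_i(x)|\in[0,1].$$

It decreases to $0$ as $n\to\infty$, and it changes by at most $\omega$ if $x$ moves by at most $\eta$.

Theorem 2.3 solves the variational inequality in the first $N$ coordinates, but $\tau_N$ may be large at the solution for every $N$. We will therefore perturb the points of $D_{\le N}$ at random so that three things hold for every starting point:

- each of the first $N$ coordinates moves little on average;
- the value of $F$ is almost deterministic;
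- the mean of $\tau_N$ is small.

For $0<r\le1$, let $\gamma_r$ be the probability on $\{0,\dots,q\}$ with $\gamma_r(l)=r2^{-l}\gamma_r(0)$ for $l\ge1$. Call a random element $Z$ of $D$ *admissible* if it has the form $Z=z(\xi)$, where $\xi=(\xi_1,\dots,\xi_m)$ has independent coordinates with laws $\gamma_{r_1},\dots,\gamma_{r_m}$, and

$$\|z(\xi)-z(\xi')\|\le\eta\quad\text{whenever}\quad\max_j|\xi_j-\xi_j'|\le1.$$

A finite sum of independent admissible elements supported in disjoint sets of indices is again admissible, because the norm is a supremum norm.

**Lemma 4.1.** *If $Z$ is admissible, then $\mathbb E\|F(Z)-\mathbb EF(Z)\|\le36\omega$.*

*Proof.* Consider the following Markov chain on $\{0,\dots,q\}$. It moves from $l\ge1$ to $l-1$ with probability $1/3$, from $l$ to $l+1$ with probability $1/6$ if $1\le l<q$, and from $0$ to $1$ with probability $r/6$. Otherwise it stays. The chain is reversible for $\gamma_r$. It stays with probability at least $1/2$, so its eigenvalues are nonnegative.

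For a real function $\varphi$, put $\Delta_j=\varphi(j)-\varphi(j-1)$. The Dirichlet form is $\frac13\sum_{j\ge1}\gamma_r(j)\Delta_j^2$. With $c=(1-2^{-1/2})^{-1}$, the Cauchy–Schwarz inequality gives
$$(\varphi(l)-\varphi(0))^2\le c\sum_{j=1}^l2^{(l-j)/2}\Delta_j^2.$$
Since $\gamma_r(l)=2^{j-l}\gamma_r(j)$ for $1\le j\le l$, we obtain
$$\operatorname{Var}\varphi\le\sum_l\gamma_r(l)(\varphi(l)-\varphi(0))^2\le c^2\sum_{j\ge1}\gamma_r(j)\Delta_j^2.$$
As $c^2<12$, all eigenvalues on functions of mean zero lie in $[0,35/36]$.

Let $\xi^+$ arise from $\xi$ by one independent step in every coordinate at once. The transition operator is the tensor product of the individual operators. Its eigenvalues on functions of mean zero therefore also lie in $[0,35/36]$. If $\xi'$ is an independent copy of $\xi$, it follows that every real function $\varphi$ satisfies
$$\mathbb E(\varphi(\xi)-\varphi(\xi'))^2\le36\,\mathbb E(\varphi(\xi)-\varphi(\xi^+))^2.$$
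Apply this to the indicator of $\{\langle F_i(z(\xi)),e\rangle>t\}$. Integrate over $t\in\mathbb R$ and average over unit vectors $e\in\mathbb R^{d_i}$. After cancelling the constant produced by this average and summing over $i$, we get
$$\mathbb E\|F(z(\xi))-F(z(\xi'))\|\le36\,\mathbb E\|F(z(\xi))-F(z(\xi^+))\|\le36\omega.$$
Jensen's inequality finishes the proof. □

The following admissible perturbation is small on average, but occasionally replaces its argument completely. Let $\rho$ be a probability with finite support $W\subset D$. Take independent $\xi_w$, $w\in W$, with laws $\gamma_{\rho(w)}$. With the convention $\max\emptyset=0$, define

$$t_w=\frac1q\Big(\xi_w-\max_{w'\ne w}\xi_{w'}\Big)_+,\qquad R_\rho(x)=x+\sum_{w\in W}t_w(w-x)\quad(x\in D).$$

At most one $t_w$ is nonzero, so $R_\rho(x)$ lies on a segment from $x$ to a point of $W$.

**Lemma 4.2.** *$R_\rho(x)$ is admissible and $\mathbb E\|R_\rho(x)-x\|\le\eta$. Moreover, there is an event of probability at least $\theta$, not depending on $x$, conditionally on which $R_\rho(x)$ has law $\rho$.*

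We call this event the *replacement event*.

*Proof.* Suppose that $\max_w|\xi_w-\xi'_w|\le1$, and let $t_w'$ correspond to $\xi'$. Then $|t_w-t_w'|\le2/q$ for each $w$. If $t_w>0$ and $t'_{w'}>0$ with $w\ne w'$, then
$$q(t_w+t'_{w'})\le(\xi_w-\xi_{w'})+(\xi'_{w'}-\xi'_w)\le2.$$
In all cases $\sum_w|t_w-t_w'|\le2/q$. Since $\|w-x\|\le2$, this proves admissibility. Next,
$$\mathbb E\|R_\rho(x)-x\|\le\frac2q\sum_w\mathbb E\xi_w\le\frac2q\sum_w\rho(w)\sum_{l\ge1}l2^{-l}=\eta.$$

Let $A_w$ be the event that $\xi_w=q$ and all other coordinates vanish. On $A_w$ we have $R_\rho(x)=w$. Also $\Pr(A_w)=\rho(w)2^{-q}\Pr(\xi=0)$, and $\Pr(\xi=0)\ge\prod_w(1+\rho(w))^{-1}\ge1/\mathrm e$. The disjoint union of the $A_w$ is the required event. □

To choose $\rho$, we first pass to limits of laws whose supports move to infinity. A *mean* on $D$ is a positive linear functional $a$ on the bounded real functions on $D$ with $a(1)=1$. We use integral notation for means. They form a weak\* compact convex set. By the Hahn–Banach theorem, a mean carried by a subset of $D$ is a limit of finitely supported probabilities on that subset.

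Let $S$ be the compact convex set of means that are carried by $D_{>n}$ for every $n$. For a mean $a$ and $b\in S$, define $ab$ by

$$\int\varphi\,d(ab)=\int\Big(\int\varphi(y+z)\,db(z)\Big)da(y).$$

Only elements $z$ supported beyond $y$ matter in the inner integral, and for these $y+z\in D$. With this product, $S$ is a semigroup whose identity is the point mass $\delta_0$. The product is affine in each factor, and $a\mapsto ab$ is continuous. For $t\in[0,1]$, let $a^{(t)}$ be the image of $a$ under $y\mapsto ty$. Then $(ab)^{(t)}=a^{(t)}b^{(t)}$.

Let $P_n$ be the set of laws of admissible elements with values in $D_{>n}$, and put

$$P=\bigcap_n\operatorname{cl}P_n\subset S.$$

The set $P$ is compact, contains $\delta_0$, and is stable under $a\mapsto a^{(t)}$.

It is also a subsemigroup. To see this, let $b\in P$, and let $a\in P_n$ be carried by $D_{(n,n']}$. Approximate $b$ by laws in $P_{n'}$. Their convolutions with $a$ lie in $P_n$, and they converge to $ab$ because $a$ has finite support. Thus $ab\in\operatorname{cl}P_n$. By continuity in $a$, this extends to all $a\in\operatorname{cl}P_n$.

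**Lemma 4.3.** *There are $u\in S$ and $p\in P$ with the following properties.*

1. *$uau=u$ for all $a\in S$.*
2. *$pp=p$.*
3. *For arbitrarily small $\beta>0$, one can write $p=(1-\beta)b+\beta b'$ with $b\in\operatorname{conv}(SuS)$ and $b'\in S$.*

*Proof.* By Zorn's lemma, $S$ has a minimal nonempty closed left ideal $L$. For $a\in L$, the set $Sa$ is a closed left ideal inside $L$. Hence $L=Sa$, and $L$ is convex.

Fix $b\in L$. The continuous affine map $a\mapsto ab$ of $L$ into itself has a fixed point by the Markov–Kakutani theorem. Its fixed points form a closed left ideal, so they fill $L$. Thus $ab=a$ for all $a,b\in L$. Any $u\in L$ now satisfies assertion 1, because $au\in L$.

Choose a net of finitely supported probabilities $\rho_\alpha\to u$, where $\rho_\alpha$ is carried by $D_{>n_\alpha}$ and $n_\alpha\to\infty$. By Lemma 4.2, the law $\pi_\alpha$ of $R_{\rho_\alpha}(0)$ lies in $P_{n_\alpha}$ and satisfies $\pi_\alpha\ge\theta\rho_\alpha$. A cluster point $\pi$ of $(\pi_\alpha)$ lies in $P$ and satisfies $\pi\ge\theta u$. Hence $\pi=\theta u+(1-\theta)a$ for some $a\in S$.

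The compact subsemigroup $P\pi$ of $P$ contains an idempotent $p=c\pi$ by Theorem 2.7. For every $M\ge1$,
$$p=p^M=\big(\theta\,cu+(1-\theta)\,ca\big)^M.$$
In the expansion, all products except $(ca)^M$ lie in $SuS$. This gives assertion 3 with $\beta=(1-\theta)^M$. □

Put $p_j=p^{(1-j/q)}$ for $0\le j\le q$. These are idempotents in $P$, with $p_0=p$ and $p_q=\delta_0$. Define

$$s=p_0p_1\cdots p_q\in P.$$

For $h\in D$ and $a,b\in S$, put

$$\Phi_h(a\mid b)=\int\Big(\lim_{n\to\infty}\int\tau_n(h+y+z)\,db(z)\Big)da(y).$$

This measures the mass of $F$ beyond a cut placed between the block drawn from $a$ and the block drawn from $b$. It lies in $[0,1]$ and is affine in $b$. The limit is an infimum, and the integral of an infimum is at most the infimum of the integrals. Therefore

$$\Phi_h(ab\mid c)\le\Phi_h(a\mid bc)\qquad\forall a,b,c\in S.\tag{1}$$

The next lemma shows that the slowly decaying tail $s$ attracts little mass.

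**Lemma 4.4.** *$\Phi_h(ap\mid s)\le\omega$ for all $h\in D$ and $a\in S$.*

*Proof.* Since $\Phi_h(ap\mid s)=\int\Phi_{h+y}(p\mid s)\,da(y)$, it suffices to treat $a=\delta_0$. Put
$$\psi_j=\Phi_h(p_0\cdots p_j\mid p_j\cdots p_q).$$
Then $\psi_0=\Phi_h(p\mid s)$ and $\psi_q=\Phi_h(s\mid\delta_0)=0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. On bounded functions of $(w_1,n_1,\dots,w_{4q},n_{4q})$, consider the iterated mean
$$\mathbb L=\int dp(w_1)\lim_{n_1\to\mathcal U}\ \cdots\ \int dp(w_{4q})\lim_{n_{4q}\to\mathcal U},$$
in which the rightmost operation is performed first. It is carried by the tuples for which $n_1<n_2<\cdots$ and $h,w_1,w_2,\dots$ have disjoint supports. For $t\in[0,1]^{4q}$, put $y_t=h+\sum_lt_lw_l$. By the definition of the product,
$$\mathbb L\,\tau_{n_l}(y_t)=\Phi_h\big(p^{(t_1)}\cdots p^{(t_l)}\mid p^{(t_{l+1})}\cdots p^{(t_{4q})}\big).\tag{2}$$

Let $c_j=1-j/q$. On the $j$-th group of four indices, $1\le j\le q$, choose
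$$t=(c_{j-1},c_{j-1},c_j,c_j),\qquad t'=(c_{j-1},c_{j-1},c_{j-1},c_{j-1}).$$
We evaluate (2) using $p_jp_j=p_j$. For $y_t$, it equals $\psi_{j-1}$ at $l=4j-3$ and $\psi_j$ at $l=4j-1$. For $y_{t'}$, it equals $\psi_{j-1}$ at both indices. With $U=\bigcup_j(n_{4j-3},n_{4j-1}]$, we conclude that
$$\mathbb L\sum_{i\in U}|F_i(y_t)|=\psi_0-\psi_q=\psi_0,\qquad \mathbb L\sum_{i\in U}|F_i(y_{t'})|=0.$$
But $\|y_t-y_{t'}\|\le1/q\le\eta$, so the two sums differ by at most $\omega$. Hence $\psi_0\le\omega$. □

After a block drawn from $u$, anything may be inserted in front of $s$ without attracting more mass.

**Lemma 4.5.** *$\Phi_h(u\mid\mu s)\le\omega$ for all $h\in D$ and $\mu\in S$.*

*Proof.* Let $b=b_1ub_2\in SuS$. Using (1) and, twice, Lemma 4.3(1), we get
$$\Phi_h(u\mid\mu b)=\Phi_h(up\,b_1u\mid\mu b)\le\Phi_h(up\mid b_1u\,\mu b_1\,ub_2)=\Phi_h(up\mid b).$$
Both ends are affine in $b$, so the inequality between them holds on $\operatorname{conv}(SuS)$.

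Since $s=ps$, Lemma 4.3(3) gives $s=(1-\beta)b+\beta b'$ with $b\in\operatorname{conv}(SuS)$, $b'\in S$ and $\beta$ arbitrarily small. By Lemma 4.4,
$$\Phi_h(u\mid\mu s)\le(1-\beta)\Phi_h(up\mid b)+\beta\le\Phi_h(up\mid s)+\beta\le\omega+\beta.$$
Now let $\beta\to0$. □

A separation argument turns $u$ into a finitely supported law that works uniformly.

**Lemma 4.6.** *For every $n\ge0$ there are $n'>n$ and a finitely supported probability $\rho$ on $D_{(n,n']}$ such that*
$$\sum_w\rho(w)\int\tau_{n'}(h+w+v+z)\,ds(z)\le2\omega+\eta\qquad\forall h\in D_{\le n},\ \forall v\in D_{>n'}.$$

*Proof.* Let $H$ be a finite $\eta$-net of the compact set $D_{\le n}$. It suffices to obtain the bound $\omega+\eta$ for $h\in H$. Suppose that this is impossible.

Consider the pairs $\alpha=(W,n')$, where $n'>n$ and $W\subset D_{(n,n']}$ is finite and nonempty. They form a directed set under increase of $W$ and $n'$. For $h\in H$ and $v\in D_{>n'}$, define the vector
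$$G_\alpha(h,v)=\Big(\int\tau_{n'}(h+w+v+z)\,ds(z)\Big)_{w\in W}\in\mathbb R^W.$$
The convex hull of these vectors meets the open set $(\omega+\eta,\infty)^W$. Otherwise a separating functional would have nonnegative coefficients, and after normalization it would be a probability $\rho$ with the desired bound. Thus there is a finitely supported probability $\nu_\alpha$ on $H\times D_{>n'}$ such that all coordinates of $\int G_\alpha\,d\nu_\alpha$ exceed $\omega+\eta$.

Let $\nu$ be a cluster point of $(\nu_\alpha)$ among the means on $H\times D$. It is carried by $H\times D_{>m}$ for every $m$. Since $H$ is finite, we can write $\nu=\sum_{h\in H}c_h\,\delta_h\otimes\mu_h$ with $c_h\ge0$, $\sum_hc_h=1$ and $\mu_h\in S$.

Fix $w\in D_{>n}$ and $m\in\mathbb N$. Eventually $w\in W$ and $n'\ge m$, so that $\tau_m\ge\tau_{n'}$. Passing to the cluster point gives
$$\sum_{h\in H}c_h\int\tau_m(h+w+z)\,d(\mu_hs)(z)\ge\omega+\eta.$$
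Let $m\to\infty$, and then integrate in $w$ with respect to $u$. We obtain $\sum_hc_h\Phi_h(u\mid\mu_hs)\ge\omega+\eta$, which contradicts Lemma 4.5. □

We can now prove the main result of this section.

**Theorem 4.7.** *Let $\Omega$ be a box over an arbitrary index set $I$, and let $F:D\to X_I^*$ be uniformly continuous. Then*
$$\inf_{x\in D}g_\Omega(F(x),x)=0.$$
*In particular, every box, including the unit ball of $c_0(I)$, has* (HS).

*Proof.* We first reduce to $I=\mathbb N$. Put $I_0=\emptyset$. If $I_m$ is countable, the elements of $D$ supported in $I_m$ form a separable set. Their images under $F$ are therefore supported in one countable set $I_{m+1}\supset I_m$. Every $x\in D$ supported in $I_\infty=\bigcup_mI_m$ has $F(x)$ supported in $I_\infty$, so it suffices to treat the box over $I_\infty$. If this set is finite, we add factors $\Omega_i=\{0\}$ and put $F_i=0$ there. After scaling, $\|F\|\le1$. Fix $q$, and use the notation above.

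Choose $M$ with $(1-\theta)^M\le\eta$. Repeated use of Lemma 4.6 gives integers $0=n_0<n_1<\dots<n_M=:N$ and laws $\rho_j$ on $D_{(n_{j-1},n_j]}$. For $x\in D_{\le N}$, let $x^j$ be its restriction to $(n_{j-1},n_j]$. Put
$$Q(x)=\sum_{j=1}^MR_{\rho_j}(x^j),$$
with independent randomness in the $M$ blocks.

With probability at least $1-\eta$, the replacement event occurs in some block. Condition on $j$ being the first such block, and on the random variables of all other blocks. Then $Q(x)=h+w+v$, where $h\in D_{\le n_{j-1}}$ and $v\in D_{>n_j}$ are fixed and $w$ has law $\rho_j$. Since $\tau_N\le\tau_{n_j}$ and $\tau_N\le1$, Lemma 4.6 yields
$$\mathbb E\int\tau_N(Q(x)+z)\,ds(z)\le2\omega+2\eta\qquad\forall x\in D_{\le N}.\tag{3}$$

Because $s\in\operatorname{cl}P_N$, there is an admissible $Z$ with values in $D_{>N}$ such that
$$\mathbb E\tau_N(y+Z)\le\int\tau_N(y+z)\,ds(z)+\eta$$
for all $y$ in a finite $\eta$-net of $D_{\le N}$. With $2\omega$ added on the right, this holds for all $y\in D_{\le N}$. Take $Z$ independent of $Q$, and put $V(x)=Q(x)+Z$. Then $V(x)$ is admissible. By Lemma 4.2 and (3), every $x\in D_{\le N}$ satisfies
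$$\mathbb E|V_i(x)-x_i|\le\eta\quad(i\le N),\qquad \mathbb E\tau_N(V(x))\le4\omega+3\eta.\tag{4}$$

The map $x\mapsto\mathbb EF(V(x))$ is continuous on the finite-dimensional compact convex set $D_{\le N}$. Apply Theorem 2.3 to its first $N$ components. We obtain $\overline x\in D_{\le N}$ such that, with $V=V(\overline x)$ and $\overline v=\mathbb EF(V)$,
$$\sum_{i\le N}\langle\overline v_i,\overline x_i-z_i\rangle\le0\qquad\forall z\in\Omega.$$
Consequently,
$$g_\Omega(\overline v,V)\le\sum_{i\le N}|\overline v_i|\,|V_i-\overline x_i|+2\sum_{i>N}|\overline v_i|.$$
We have $\|\overline v\|\le1$ and $\sum_{i>N}|\overline v_i|\le\mathbb E\tau_N(V)$. Hence (4) gives $\mathbb Eg_\Omega(\overline v,V)\le8\omega+7\eta$. Since $\operatorname{diam}\Omega\le2$, Lemma 4.1 now shows that
$$\mathbb Eg_\Omega(F(V),V)\le\mathbb Eg_\Omega(\overline v,V)+2\,\mathbb E\|F(V)-\overline v\|\le80\omega+7\eta.$$
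Some value of $V$ therefore has gap at most $80\omega+7\eta$. Both $\eta$ and $\omega$ tend to $0$ as $q\to\infty$. □

**Corollary 4.8.** *If $K$ is a scattered locally compact Hausdorff space, then $B_{C_0(K)}$ has* (HS).

*Proof.* By removing isolated points one at a time, transfinitely, we obtain a well-ordering $\preceq$ of $K$ such that $\{t'\mid t'\preceq t\}$ is a neighborhood of $t$ for every $t$. Choose continuous functions $\varphi_t:K\to[0,1]$ with compact support such that $\varphi_t(t)=1$ and $\varphi_t(t')=0$ for $t'\succ t$.

Let $D$ be the set of finitely supported elements of $[-1,1]^K$. For $x\in D$, take points $t_1\succ\dots\succ t_m$ that include the support of $x$. Put $y_0=0$ and, pointwise on $K$,
$$y_j=\operatorname{median}\big(2x_{t_j}\varphi_{t_j}-1,\ y_{j-1},\ 2x_{t_j}\varphi_{t_j}+1\big),\qquad\Psi(x)=y_m.$$
Each step projects a number in $[-1,1]$ onto an interval that meets $[-1,1]$. It changes nothing where $x_{t_j}\varphi_{t_j}=0$. Hence $\Psi(x)$ lies in $B_{C_0(K)}$ and does not depend on the chosen finite set.

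The median is nonexpansive for the maximum norm, so induction gives $\|\Psi(x)-\Psi(x')\|\le2\|x-x'\|$. The steps after the $j$-th do not change the value at $t_j$. Thus $|\Psi(x)(t)-2x_t|\le1$ for every $t\in K$.

By Theorem 2.6, every $v\in C_0(K)^*$ belongs to $\ell_1(K)$, and therefore
$$g_{B_{C_0(K)}}(v,\Psi(x))=\sum_t\big(|v_t|+v_t\Psi(x)(t)\big)\le2\sum_t\big(|v_t|+v_tx_t\big).$$
The last sum is the gap of $(v,x)$ on the box with index set $K$ and factors $[-1,1]$. It remains to apply Theorem 4.7 to $F\circ\Psi$. □

**Example 4.9.** Let $\Omega=B_{c_0}$, and let $e_n$ denote the unit vectors.

1. The field $F_n(x)=(1-3\|x-e_n\|)_+$ is Lipschitz into $\ell_1$, since at most one component is nonzero at each point. It satisfies $F(0)=0$ and $F(e_n)=e_n$. Thus the fields in Theorem 4.7 need be neither compact nor weakly continuous.
2. Uniform continuity cannot be replaced by continuity. Put $a_n(x)=2^{-n}(\frac12-x_n)_+$ and $F(x)=-a(x)/\|a(x)\|_1$. This field is bounded and locally Lipschitz, but $g_\Omega(F(x),x)=1+F(x)(x)\ge\frac12$ everywhere.
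3. The infimum need not be attained, as the constant field $F=(2^{-n})_n$ shows.

## 5 Variational Principles for $\varepsilon k^0$-Minimal Solutions of (VVOP)

We return to a general closed bounded convex set $\Omega$. We first show that (HS) implies the variational principle, and then that it is also necessary.

**Theorem 5.1.** *Let $\Omega$ have* (HS), *and let* (A1)–(A3) *hold. For every $\varepsilon>0$ there are $x_\varepsilon\in\Omega$ and $r>0$ with the following properties.*

1. *For all $x\in\Omega$,*
$$\lambda(f(x_\varepsilon))\big(f'(x_\varepsilon)(x-x_\varepsilon)\big)\ge-\tfrac12\min\{\varepsilon,\sqrt\varepsilon\,\|x-x_\varepsilon\|\}.$$
2. *For all $x,x'\in\Omega$ within distance $r$ of $x_\varepsilon$ with $x\ne x_\varepsilon$,*
$$f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|k^0\notin f(x_\varepsilon)-C(f(x')).$$
3. *If* (A4) *also holds, then $x_\varepsilon$ is both an $\varepsilon k^0$-minimal solution and an $\varepsilon$-Ekeland point of* (VVOP).

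*Proof.* By (A2), $f'$ is bounded on $\Omega$, so $f$ is Lipschitz there. Hence $\lambda\circ f$ is uniformly continuous and bounded on $\Omega$. It follows that $F(x)=\lambda(f(x))\circ f'(x)$ is uniformly continuous. Assertion 1 is Lemma 3.2 with
$$\delta=\tfrac12\min\{\sqrt\varepsilon,\ \varepsilon/(1+\operatorname{diam}\Omega)\}.$$

For the other assertions, note that (A3) gives, for $x,x'\in\Omega$ and $t\in\mathbb R$,
$$f(x)+tk^0\in f(x_\varepsilon)-C(f(x'))\ \Longrightarrow\ \lambda(f(x'))\big(f(x)-f(x_\varepsilon)\big)\le-t.\tag{5}$$

Choose $r$ such that $\|\lambda(f(x'))\circ f'(x'')-F(x_\varepsilon)\|\le\sqrt\varepsilon/4$ for all $x',x''\in\Omega$ within distance $r$ of $x_\varepsilon$. For $x,x'$ as in assertion 2, the mean value theorem and assertion 1 give
$$\lambda(f(x'))\big(f(x)-f(x_\varepsilon)\big)\ge-\tfrac34\sqrt\varepsilon\,\|x-x_\varepsilon\|.$$
By (5), this proves assertion 2.

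Under (A4), we have $\lambda(f(x_\varepsilon))(f(x)-f(x_\varepsilon))\ge F(x_\varepsilon)(x-x_\varepsilon)$ for all $x\in\Omega$. Together with assertion 1, this excludes the inclusion in (5) for $x'=x_\varepsilon$ and $t=\varepsilon$. If $x\ne x_\varepsilon$, it also excludes it for $t=\sqrt\varepsilon\,\|x-x_\varepsilon\|$. For $x=x_\varepsilon$, the condition in Definition 2.1(2) is trivial. □

Assertion 2 is a local form of the minimizer property in [8], and the choice $x'=x$ gives local nondominatedness. As in the proofs of [8], the cones are evaluated at the unperturbed values of $f$. This assertion cannot be made global, even on compact sets.

**Example 5.2.** Let $\Omega=[-1,1]$, $Y=\mathbb R^2$, $k^0=(1,0)$, $f(x)=(0,x)$ and
$$C(y_1,y_2)=\{(t,z)\mid t-y_2z\ge|z|/4\}.$$
Then (A1)–(A4) hold. Given $\overline x\in\Omega$, choose $x\in\{-1,1\}$ with $x\ne\overline x$. Since $-x(\overline x-x)=|\overline x-x|$, we have
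$$f(\overline x)-f(x)-\sqrt\varepsilon\,|x-\overline x|k^0\in\operatorname{int}C(f(x))\qquad\text{for }0<\varepsilon\le\tfrac12.$$
So every point is dominated in its own perturbed problem.

**Theorem 5.3.** *For a nonempty closed bounded convex set $\Omega\subset X$, the following are equivalent.*

(a) *$\Omega$ has* (HS).

(b) *Every problem* (VVOP) *on $\Omega$ satisfying* (A1)–(A4) *has an $\varepsilon k^0$-minimal solution for every $\varepsilon>0$.*

(c) *Every such problem has an $\varepsilon$-Ekeland point for every $\varepsilon>0$.*

*If* (a) *fails, then* (b) *and* (c) *already fail for a linear objective and closed pointed cones with $k^0$ in their interiors.*

*Proof.* By Theorem 5.1, (a) implies (b) and (c).

Suppose that $F:\Omega\to X^*$ is uniformly continuous and $g_\Omega(F(x),x)\ge\gamma>0$ on $\Omega$. Extend $F$ by $0$ outside $\Omega$. Put $Y=\mathbb R\times X$, $k^0=(1,0)$, $f(x)=(0,x)$, $\kappa=\gamma/(4\operatorname{diam}\Omega)$ and
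$$C(t_0,x)=\{(t,z)\in Y\mid t+F(x)(z)\ge\kappa\|z\|\}.$$
These cones are closed, convex and pointed, and $k^0$ is interior to them. Assumptions (A1)–(A4) hold with $\lambda(0,x)(t,z)=t+F(x)(z)$.

For each $\overline x\in\Omega$, choose $x\in\Omega$ with $F(\overline x)(\overline x-x)>3\gamma/4$. Then
$$f(\overline x)-f(x)-tk^0\in C(f(\overline x))\setminus\{\mathbf 0\}\qquad\text{for }0\le t\le\gamma/2.$$
Hence $\overline x$ has neither property of Definition 2.1 once $\max\{\varepsilon,\sqrt\varepsilon\operatorname{diam}\Omega\}\le\gamma/2$. □

We now obtain the classification announced in the introduction.

**Theorem 5.4.**

1. *Let $K$ be a locally compact Hausdorff space. The set $\Omega=B_{C_0(K)}$ has the equivalent properties of Theorem 5.3 if and only if $K$ is scattered.*
2. *A nonempty closed bounded convex subset of a superreflexive space has these properties if and only if it is compact.*

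*Proof.* 1. Sufficiency is Corollary 4.8. If $K$ is not scattered, take an atomless Radon probability $\nu$ by Theorem 2.6, and let $T:C_0(K)\to L_2(\nu)$ be the canonical map. The closure of $T(\Omega)$ contains all measurable functions bounded by $1$. Since $\nu$ is atomless, these include an orthonormal sequence of $\pm1$-valued functions. The closure is therefore not compact, and Lemma 3.4 applies.

2. Compact convex sets have (HS). For the converse, apply Lemma 3.4 to the identity. □

The positive part extends to pointwise bounds combined with finitely many linear constraints.

**Corollary 5.5.** *Let $K$ be a scattered locally compact Hausdorff space, let $\underline x,\overline x\in C_0(K)$, and let $a_j\in C_0(K)^*$ and $b_j\in\mathbb R$. Suppose that*
$$\Omega=\{x\in C_0(K)\mid \underline x\le x\le\overline x,\ a_j(x)\le b_j\ (j=1,\dots,m)\}$$
*contains a point $x^0$ with $a_j(x^0)<b_j$ for all $j$. Then $\Omega$ has* (HS), *so Theorem 5.1 applies to it.*

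*Proof.* Put $c=(\overline x+\underline x)/2$ and $d=(\overline x-\underline x)/2$. The affine map $z\mapsto c+dz$ sends the unit ball into the order interval $[\underline x,\overline x]$. For $x$ in this interval and $\delta>0$, the element $z=(x-c)/(d+\delta)$ lies in the unit ball, and $\|c+dz-x\|\le\delta$. The image is thus dense in the interval. Apply Corollary 4.8, Lemma 3.3(1), and then Lemma 3.3(2) $m$ times. □

By Lemma 3.3(1), every Banach space containing an isomorphic copy of $c_0$ contains a noncompact set with (HS). We do not know whether the converse holds, and we do not obtain a description of all sets with (HS).

## 6 Applications to First-Order Conditions and Existence Results

We close with three consequences. The first provides points satisfying a first-order condition of the kind studied in [8, Section 6]. It needs neither convexity of $f$ nor a given approximate solution.

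**Theorem 6.1.** *Let $\Omega$ have* (HS), *and let* (A1)–(A3) *hold. For every $\varepsilon>0$ there is $x_\varepsilon\in\Omega$ such that*
$$f'(x_\varepsilon)h\notin-\sqrt\varepsilon\,k^0-C(f(x_\varepsilon))$$
*for every unit vector $h$ in the closed cone generated by $\Omega-x_\varepsilon$.*

*Proof.* Take $x_\varepsilon$ from Theorem 5.1. Assertion 1 of that theorem gives $\lambda(f(x_\varepsilon))(f'(x_\varepsilon)h)\ge-\sqrt\varepsilon/2$ for all such $h$. By (A3), the inclusion would make this number at most $-\sqrt\varepsilon$. □

For Bishop–Phelps cones we obtain exact minimal elements, and the cones need not share a direction $k^0$.

**Theorem 6.2.** *Let $K$ be a locally compact Hausdorff space, $Y=C_0(K)$ and $\Omega=B_Y$. The following are equivalent.*

(a) *$K$ is scattered.*

(b) *For every uniformly continuous $\varphi:\Omega\to Y^*$, the ordering structure $C(y)=\{z\in Y\mid\|z\|\le\varphi(y)(z)\}$ has an element $\overline y\in\Omega$ with $(\overline y-C(\overline y))\cap\Omega=\{\overline y\}$.*

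*Proof.* If $K$ is scattered, Corollary 4.8 and Lemma 3.2 give $\overline y$ with $\varphi(\overline y)(\overline y-y)\le\frac12\|\overline y-y\|$ for all $y\in\Omega$. This proves (b).

If $K$ is not scattered, Theorem 5.4 gives a uniformly continuous field whose gap is bounded away from $0$. A positive multiple $\varphi$ of it has gap greater than $2$ everywhere. For each $\overline y\in\Omega$ there is then $y\in\Omega$ with $\varphi(\overline y)(\overline y-y)>2\ge\|\overline y-y\|$. Thus $y\ne\overline y$ and $y\in\overline y-C(\overline y)$. □

Finally, Theorem 4.7 yields an approximate Poincaré–Miranda theorem in infinitely many variables.

**Theorem 6.3.** *Let $1\le p<\infty$, and let $G:B_{c_0}\to\ell_p$ be uniformly continuous. Suppose that $x_iG_i(x)\ge0$ whenever $|x_i|=1$. Then $\inf_{x\in B_{c_0}}\|G(x)\|_p=0$.*

*Proof.* The map $v\mapsto(|v_i|^p\operatorname{sign}v_i)_i$ from $\ell_p$ to $\ell_1$ preserves signs and is Lipschitz on bounded sets. We may therefore assume that $p=1$.

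Put $r(x)_i=\operatorname{median}(-1,2x_i,1)$ and $F=G\circ r$. If $|x_i|\ge\frac12$, then $x_iF_i(x)\ge0$. Otherwise $x_iF_i(x)\ge-\frac12|F_i(x)|$. Hence
$$g_{B_{c_0}}(F(x),x)=\sum_i\big(|F_i(x)|+x_iF_i(x)\big)\ge\tfrac12\|G(r(x))\|_1.$$
By Theorem 4.7, the infimum of the left side is $0$. □

The target $\ell_p$ cannot be replaced by $c_0$. If $T$ is a self-map of $B_{c_0}$ given by Theorem 2.4, then $G(x)=x-T(x)$ satisfies the sign condition and is bounded away from $0$.
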